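# Adaptivity Is Free for the $\ell_2$ Mechanism and for No Other Smooth Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the approximate differential privacy of the $\ell_2$ mechanism survives when each coordinate of the statistic is chosen after seeing the earlier noisy answers. It survives exactly. Among differentiable norms, only Euclidean norms have this property in every basis. For norms arbitrarily close to $\ell_2$, adaptivity can multiply the required noise by order $\sqrt{d/\ln(1/\delta)}$, and no norm does worse.

## 1 Introduction

The $K$-norm mechanism [10] releases a $d$-dimensional statistic of sensitivity 1 in a norm $N$ by adding noise with density proportional to $\exp(-N(z)/\sigma)$. This gives pure differential privacy (DP) with parameter $1/\sigma$. Joseph, Kulesza, and Yu [12] showed that for the Euclidean norm, $(\varepsilon,\delta)$-DP permits a scale well below $1/\varepsilon$. At $(1,10^{-5})$-DP, they report that this $\ell_2$ mechanism improves on the better of their Laplace and Gaussian baselines in mean squared error by 50% at $d=7$ and by 5% at $d=100$.

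Their analysis fixes the whole statistic in advance. In gradient descent, continual release, and interactive query answering, later coordinates depend on earlier answers. The coordinates of $\ell_2$ noise are dependent, so composition theorems do not apply. Early answers carry information about the remaining noise, and an analyst might use it to decide where to spend the remaining sensitivity. This paper asks how much of the gain from $\delta$ such an analyst can take back.

### 1.1 Contributions

For the $\ell_2$ mechanism, the analyst gains nothing. For every $d$, $\sigma$, and $\varepsilon$, the adaptive and offline values of $\delta$ are equal (Theorem 3.3). The calibration and error improvements of [12] therefore apply unchanged to adaptive queries, full-batch gradient descent, and tree and matrix mechanisms on adaptive streams. The result covers every radially nonincreasing noise density.

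This property characterizes the $\ell_2$ mechanism among smooth norms. Let $N$ be differentiable and not Euclidean, for example $\ell_p$ with $1<p<\infty$ and $p\ne2$. For every $\varepsilon>0$ and all small enough $\delta>0$, the optimally calibrated offline mechanism violates $(\varepsilon,\delta)$-DP when run adaptively in some basis (Theorem 4.5). One binary decision in the last round suffices.

Finally, we determine the worst-case price of adaptivity. For $\varepsilon=1$ and $e^{-c_0d}\le\delta\le1/d$, the largest ratio of adaptive to offline noise scale over all norms is
$$\Theta\Big(\sqrt{d/\ln(1/\delta)}\Big)$$
(Theorem 5.8). The upper bound follows from a result of separate interest: up to a factor $1-2/d$, no norm gains more from $\delta$ than $\ell_2$ does (Theorem 5.2). The lower bound is a perturbation of $\ell_2$ that, up to constants, keeps the whole gain offline and loses it all under adaptivity.

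### 1.2 Related Work

The closest results concern Gaussian noise. Denisov et al. [5] use rotational invariance to show that Gaussian matrix mechanisms keep their guarantee on adaptive streams, a model formalized by Jain et al. [11]. They also show that pure DP always transfers to this model, and that approximate DP can fail to transfer for a purpose-built additive noise. Smith and Thakurta [17] and Koskela et al. [13] prove that Gaussian mechanisms compose without loss under adaptively chosen sensitivities. Theorem 3.3 is the counterpart of these positive results for dependent noise. We know of no earlier characterization or tight price for $K$-norm mechanisms.

Wei et al. [18] prove asymptotic optimality of the Gaussian mechanism and give improved spherically symmetric mechanisms in low dimension. Theorem 3.3 applies to any of these whose density is radially nonincreasing.

Two geometric ideas have precedents. Section 4 recognizes an ellipsoid from centrally symmetric sections, in the spirit of the false centre theorem [1], though our argument does not use that theorem. Lemma 5.1 compares a norm with $\ell_2$ by rearrangement, as Gluskin and Milman [9] do for random sums.

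### 1.3 Organization

Section 2 sets up the adaptive model. Section 3 treats the $\ell_2$ mechanism, Section 4 other smooth norms, and Section 5 the price of adaptivity. Section 6 discusses limitations. Two longer calculations appear in the Appendix.

## 2 Preliminaries

Throughout, $d\ge2$, $\varepsilon>0$, and $|\cdot|$ is the $\ell_2$ norm. A norm $N$ has unit ball $K$, unit sphere $S$, dual norm $N^*$, and dual ball $K^\circ$. It is *Euclidean* if $K$ is an ellipsoid. Let $f$ be the probability density proportional to $e^{-N(z)}$, and shorthand $t=1/\sigma$. Coordinates refer to an ordered basis, which is the standard one unless we say otherwise.

**Definition 2.1.** The *adaptive $K$-norm mechanism* secretly draws $Z\sim f$. In round $j=1,\dots,d$ it releases
$$y_j=T_j(X;y_1,\dots,y_{j-1})+\sigma Z_j.$$
The analyst's Borel functions $T_j$ must satisfy $N(T(X;y)-T(X';y))\le1$ for all transcripts $y$ and neighboring databases $X,X'$.

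Rounds that release several coordinates are a special case. A randomized analyst is handled by conditioning on its coins.

**Definition 2.2.** A Borel map $u:\mathbb R^d\to K$ is *causal* if each $u_j(z)$ depends only on $z_1,\dots,z_{j-1}$. Define
$$H(u;t,\varepsilon)=\int\big(f(z)-e^\varepsilon f(z+tu(z))\big)_+\,dz.$$
Let $\delta_{\rm ad}(t,\varepsilon)$ be the supremum over causal $u$, and let $\delta_{\rm off}(t,\varepsilon)$ be the supremum over constant $u$. The *privacy loss* at $z$ is $N(z+tu(z))-N(z)$.

**Lemma 2.3.** *The adaptive mechanism is $(\varepsilon,\delta)$-DP against every analyst if and only if $\delta\ge\delta_{\rm ad}(t,\varepsilon)$. For nonadaptive analysts, the same holds with $\delta_{\rm off}$.*

*Proof.* The substitution $z=t(y-T(X;y))$ is a bijection that can be inverted one coordinate at a time. By Fubini's theorem it scales Lebesgue measure by $t^d$. In the variable $z$, the transcript has density $f(z)$ under $X$ and $f(z+tu(z))$ under $X'$, where $u(z)=T(X;y)-T(X';y)$ is causal. Thus $H$ is the largest value of $\mathbb P_X[E]-e^\varepsilon\mathbb P_{X'}[E]$ over events $E$. Every causal $u$ arises from $T(X;y)=0$ and $T(X';y)=-u(ty)$. ∎

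Both profiles are nondecreasing in $t$ and vanish for $t\le\varepsilon$. For given $(\varepsilon,\delta)$, let $\sigma_{\rm off}$ and $\sigma_{\rm ad}$ be the infimal private scales in the two models. Then
$$\sigma_{\rm off}\le\sigma_{\rm ad}\le1/\varepsilon.$$
Only the adaptive quantities depend on the basis.

**Lemma 2.4.** *For constant $u\in S$, the function $s\mapsto-\ln(1-H(u;s,\varepsilon))$ is finite, convex, nondecreasing, and unbounded on $[0,\infty)$, and it vanishes at 0. The supremum $\delta_{\rm off}(t,\varepsilon)$ is attained on $S$, is continuous in $t$, and is positive for $t>\varepsilon$.*

*Proof.* We have $1-H=\int\min\{f(z),e^\varepsilon f(z+su)\}\,dz$. The integrand is log-concave in $(z,s)$, so the integral is log-concave in $s$ by Prékopa's theorem [16]. It lies in $(0,1]$, equals 1 at $s=0$, and tends to 0. This proves the first claim. Attainment and continuity follow because translation is continuous in $L^1$. If $t>\varepsilon$, the privacy loss exceeds $\varepsilon$ near $z=0$. ∎

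## 3 $\ell_2$ Mechanism

We first prove the privacy guarantee (Section 3.1) and then explain how to generate the noise one round at a time (Section 3.2).

### 3.1 Privacy Analysis

The next two lemmas take $K$ to be the $\ell_2$ ball and allow any density $f(z)=g(|z|^2)$ with $g$ nonincreasing. The first says that the analyst may as well use all of its sensitivity.

**Lemma 3.1.** *For each causal $u$ there is a causal $\bar u$ with $|\bar u(z)|=1$ for all $z$ and $H(\bar u;t,\varepsilon)\ge H(u;t,\varepsilon)$.*

*Proof.* Replace $u_d$ by $(1-\sum_{j<d}u_j^2)^{1/2}\ge|u_d|$. This preserves causality. Fix $z_{<d}$, which determines all of $u$, and set
$$p(y)=f(z_{<d},y),\qquad q(y)=e^\varepsilon f(z_{<d}+tu_{<d},y).$$
The superlevel sets of $p$ and $q$ are intervals centered at 0. The overlap of two such intervals can only shrink as their centers separate. Integrating over levels shows that $\int\min\{p(y),q(y+s)\}\,dy$ is a nonincreasing function of $|s|$. Integrating over $z_{<d}$ proves the claim. ∎

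When $|u|\equiv1$, both densities depend on $z$ only through two numbers. Adaptivity cannot change their joint distribution.

**Lemma 3.2.** *The image $\nu$ of Lebesgue measure under $z\mapsto(|z|^2,\langle z,u(z)\rangle)$ is the same for all causal $u$ with $|u|\equiv1$.*

*Proof.* Let $a>0$ and $s\in\mathbb R$. Integrating over $z_d$, then $z_{d-1}$, and so on, causality gives
$$\int e^{-a|z+su(z)|^2}dz=(\pi/a)^{d/2}.$$
Expanding the square yields
$$\int e^{-ar-2asx}\,d\nu(r,x)=(\pi/a)^{d/2}e^{as^2}.$$
So the finite measure $e^{-r}d\nu$ has a moment generating function that is finite near the origin and does not depend on $u$. This determines $\nu$. ∎

**Theorem 3.3.** *For $\ell_2$ sensitivity and any radially nonincreasing noise density,*
$$\delta_{\rm ad}(t,\varepsilon)=\delta_{\rm off}(t,\varepsilon)\quad\text{for all }t,\varepsilon.$$
*The same equality holds for the $K$-norm mechanism of any Euclidean norm, in any basis.*

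*Proof.* By Lemma 3.1 we may assume $|u|\equiv1$. Then Lemma 3.2 gives
$$H(u;t,\varepsilon)=\int\big(g(r)-e^\varepsilon g(r+2tx+t^2)\big)_+\,d\nu(r,x)=H(e_1;t,\varepsilon).$$
In any basis, a Euclidean norm can be written as $N(z)=|Lz|$ with $L$ invertible and lower triangular. If $u$ is causal, so is $z\mapsto Lu(L^{-1}z)$. Changing variables by $L$ reduces the second claim to the first. ∎

Consequently, any $\sigma$ certified by the algorithm of [12] remains valid in each of the following settings.

1. *Adaptive queries.* The $j$th query has an adaptively chosen sensitivity $\Delta_j$, subject to $\sum_j\Delta_j^2\le1$.
2. *Gradient descent.* There are $m$ full-batch steps in $\mathbb R^p$, so $d=mp$. Each record's gradient is clipped to norm $1/\sqrt m$, and neighbors add or remove a record.
3. *Continual release.* The mechanism post-processes $Cx+\sigma Z$ for an adaptive stream $x$. Neighboring streams differ by at most 1 in one entry, $C$ has column norms at most 1, and each row is evaluated once its inputs have arrived. This includes lower triangular encoders and the rescaled binary tree.

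### 3.2 Online Sampler

The noise need not be stored in advance. We use a scale mixture identity familiar from the Bayesian group lasso [14].

**Lemma 3.4.** *Let $W\sim\chi^2_{d+1}$ and $G_1,\dots,G_d\sim\mathcal N(0,1)$ be independent. Then $\sqrt W\,G$ has density proportional to $e^{-|z|}$.*

*Proof.* Its density is proportional to $\int_0^\infty w^{-1/2}e^{-w/2-|z|^2/(2w)}dw=\sqrt{2\pi}\,e^{-|z|}$. ∎

The mechanism therefore keeps one secret number $W$ and adds $\sigma\sqrt W\,G_j$ in round $j$.

## 4 Other Smooth Norms

In this section $N$ is differentiable away from 0. Write $n(u)=\nabla N(u)$. We use the following standard facts: $n$ is continuous and odd, $K^\circ$ is strictly convex, and for $u\in S$ the vector $n(u)$ is the unique $p\in K^\circ$ with $\langle p,u\rangle=1$.

Shorthand $\tau=\varepsilon\sigma$. After rescaling $z$ by $\sigma$, the high privacy loss region of a constant shift $u$ is
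$$\{z:N(z+u)-N(z)>\tau\}.$$
For $\ell_2$, this is the region bounded by a hyperboloid in [12]. We compare the projections of these regions for different shifts, convert the comparison into a statement about sections of $K^\circ$, and deduce that $K^\circ$ is an ellipsoid.

### 4.1 High Privacy Loss Regions

**Lemma 4.1.** *Suppose $\delta_{\rm ad}(t,\varepsilon)=\delta_{\rm off}(t,\varepsilon)$ in every basis, and let $u\in S$ attain $\delta_{\rm off}$. For each $u'\in S\setminus\{u\}$ and each line $\ell$ parallel to $u-u'$,*
$$\sup_{z\in\ell}\,[N(z+u')-N(z)]>\tau\quad\Longrightarrow\quad\sup_{z\in\ell}\,[N(z+u)-N(z)]\ge\tau.$$

*Proof.* Both suprema are Lipschitz under translation of $\ell$. If the implication fails for one line, it therefore fails for an open set of parallel lines. On each of these lines, $u$ contributes zero to $H$ and $u'$ contributes a positive amount.

Choose a basis whose last vector is $u-u'$. The vectors $u$ and $u'$ share their first $d-1$ coordinates, and the first $d-1$ coordinates of $z$ identify its line. Hence the rule that uses $u'$ on these lines and $u$ elsewhere is causal. Its value exceeds $\delta_{\rm off}$, a contradiction. ∎

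We apply this lemma with $\tau$ approaching 1.

**Assumption 4.2.** There are parameters $(t_i,\varepsilon_i)$ with $\tau_i<1$ and $\tau_i\to1$ at which $\delta_{\rm ad}=\delta_{\rm off}$ in every basis. After passing to a subsequence, maximizers $u_i\in S$ converge to some $u\in S$.

**Lemma 4.3.** *Suppose Assumption 4.2 holds. Let $u'\in S\setminus\{u\}$ and $w=(u-u')/N(u-u')$. Then*
$$(K^\circ-n(u))\cap w^\perp\ \subseteq\ (K^\circ-n(u'))\cap w^\perp.\tag{1}$$

*Proof.* Let $\alpha=\langle n(u),w\rangle\in[0,1]$. If $\alpha=1$, the left side is $\{0\}$ and (1) holds. Assume $\alpha<1$.

For $v\in S$ and $s>0$, define
$$D_s(z;v)=N(z)-\frac{N(v+sz)-1}{s},\qquad D(z;v)=N(z)-\langle n(v),z\rangle.$$
By continuity of $n$, we have $D_s\to D$ as $s\to0$, uniformly for $v\in S$ and bounded $z$. Also,
$$N(sz+v)-N(sz)=1-sD_s(z;v).$$
Set $s_i=1-\tau_i$ and $w_i=(u_i-u')/N(u_i-u')$, so that $w_i\to w$.

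Fix $x$ with $\inf_yD(x+yw;u')<1$. For large $i$ we have $\inf_yD_{s_i}(x+yw_i;u')<1$, so Lemma 4.1 gives
$$\inf_yD_{s_i}(x+yw_i;u_i)\le1.\tag{2}$$

We next confine $y$ to a bounded interval. By the triangle inequality, $D_s(\pm yw_i;u_i)$ is nondecreasing in $y\ge0$, and $D_s$ is 2-Lipschitz in $z$ with respect to $N$. Therefore, for $|y|\ge R$,
$$D_{s_i}(x+yw_i;u_i)\ge\min_\pm D_{s_i}(\pm Rw_i;u_i)-2N(x).$$
The right side tends to $R(1-\alpha)-2N(x)$, which exceeds 2 for a suitable $R$. So for large $i$ the infimum in (2) is attained in $[-R,R]$. Taking a limit point gives $\inf_yD(x+yw;u)\le1$.

Since $D$ is nonnegative and positively homogeneous in $z$, it follows that
$$\inf_yD(x+yw;u)\le\inf_yD(x+yw;u')\quad\text{for every }x.$$
The function $D(\cdot\,;v)$ is the support function of $K^\circ-n(v)$. By the minimax theorem, the two infima are the support functions of the two sides of (1). This proves the inclusion. ∎

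### 4.2 Sections of the Dual Ball

The symmetry of the norm turns this inclusion into an equality.

**Lemma 4.4.** *Suppose Assumption 4.2 holds.*

*(a) If $\langle n(u),x\rangle=0$, then $N(x+su)^2=N(x)^2+s^2$ for all $s\in\mathbb R$.*

*(b) If $u'\in S\setminus\{u\}$ and $\langle p-n(u),u-u'\rangle=0$, then $p\in K^\circ$ if and only if $n(u)-n(u')-p\in K^\circ$.*

*Proof.* Take $u'$ and $w$ as in Lemma 4.3, and let $C_h=\{p\in K^\circ:\langle p,w\rangle=h\}$. Then $C_{-h}=-C_h$.

The $(d-1)$-dimensional volume of $C_h$ is strictly decreasing on $[0,1]$. Indeed, for $0\le h<h'\le1$, the section $C_h$ contains $\lambda C_{h'}+(1-\lambda)C_{-h'}$ for some $\lambda\in(0,1)$. By the Brunn–Minkowski inequality, this compact set has at least the volume of $C_{h'}$. By strict convexity, it lies in the relative interior of $C_h$.

Inclusion (1) reads $C_\alpha-n(u)\subseteq-C_{\alpha'}-n(u')$, where
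$$\alpha=\frac{1-\langle n(u),u'\rangle}{N(u-u')},\qquad\alpha'=\frac{1-\langle n(u'),u\rangle}{N(u-u')}$$
both lie in $[0,1]$. Comparing volumes gives $\alpha\ge\alpha'$, that is, $\langle n(u),u'\rangle\le\langle n(u'),u\rangle$. This also holds for $u'=u$. Both sides are odd in $u'$, so
$$\langle n(u),u'\rangle=\langle n(u'),u\rangle\quad\text{for all }u'\in S.\tag{3}$$

By homogeneity, (3) says that the derivative of $N^2/2$ in direction $u$ at any point $z$ is $\langle n(u),z\rangle$. Integrating along $x+su$ proves (a).

Equation (3) also gives $\alpha=\alpha'$. Hence the involution $p\mapsto n(u)-n(u')-p$ preserves the hyperplane containing $C_\alpha$, and by (1) it maps $C_\alpha$ into itself. This proves (b). ∎

**Theorem 4.5.** *Let $N$ be differentiable away from 0 and not Euclidean. There is a $\tau_0<1$ such that, whenever $\tau_0<\varepsilon\sigma<1$, some basis has*
$$\delta_{\rm ad}(1/\sigma,\varepsilon)>\delta_{\rm off}(1/\sigma,\varepsilon).$$
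*In particular, for each $\varepsilon>0$ and all small enough $\delta>0$, the adaptive mechanism with scale $\sigma_{\rm off}$ violates $(\varepsilon,\delta)$-DP in some basis.*

*Proof.* If there is no such $\tau_0$, then Assumption 4.2 holds. We show that $N^*$ is Euclidean. Dualizing Lemma 4.4(a) gives
$$N^*(p+s\,n(u))^2=N^*(p)^2+s^2\quad\text{for }p\in u^\perp.\tag{4}$$
It remains to treat the subspace $u^\perp$.

Fix $\xi\in u^\perp$ with $N^*(\xi)=1$. By Lemma 4.4(a), there is an $x\in S$ with $\langle\xi,x\rangle=1$ and $\langle n(u),x\rangle=0$. For $q\in\{u,x\}^\perp$, define
$$G(h,q)=N^*(q-h\xi)^2-h^2.$$
Pairing with $x$ shows that $G\ge0$.

For $\lambda>0$, set
$$b=\frac{2\lambda}{1+\lambda^2},\qquad c=\frac{\lambda^2-1}{\lambda^2+1},\qquad u'=bx+cu.$$
Then $u'\in S\setminus\{u\}$. Also $n(u')=b\xi+c\,n(u)$, since this vector has dual norm 1 and pairs to 1 with $u'$. Consider the points
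$$p(h,q)=q-h\xi+(1-\lambda h)\,n(u).$$
Direct substitution gives
$$\langle p(h,q)-n(u),u-u'\rangle=0,\qquad n(u)-n(u')-p(h,q)=p(b-h,-q).$$
By (4), $p(h,q)\in K^\circ$ exactly when $G(h,q)\le(1+\lambda^2)h(b-h)$. So whenever $h+h'=b$, Lemma 4.4(b) gives
$$G(h,q)\le(1+\lambda^2)hh'\iff G(h',-q)\le(1+\lambda^2)hh'.$$

Both conditions are invariant under positive scaling of $(h,h',q)$. The equivalence therefore holds for all $h,h',\lambda>0$, which means
$$\max\{G(h,q),hh'\}=\max\{G(h',-q),hh'\}.$$
Letting $h'\to0$ yields $N^*(q-h\xi)^2=N^*(q)^2+h^2$. By symmetry this holds for all real $h$.

Thus every unit vector of $u^\perp$ splits off as an $\ell_2$ summand, and it does so within any subspace of $u^\perp$ containing it. By induction on dimension, $(N^*)^2$ is a sum of squares of linear forms on $u^\perp$. With (4), this makes $N^*$, and hence $N$, Euclidean, a contradiction.

For the last claim, Lemma 2.4 shows that $\delta_{\rm off}(1/\sigma_{\rm off},\varepsilon)=\delta$ and that $\varepsilon\sigma_{\rm off}$ tends to 1 from below as $\delta\to0$. ∎

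## 5 Price of Adaptivity

We now bound $\sigma_{\rm ad}/\sigma_{\rm off}$ for arbitrary norms. Write $\delta_2$ and $\sigma_2$ for the profile and optimal scale of the $\ell_2$ mechanism. By Theorem 3.3, they are the same in both models.

### 5.1 Upper Bound

Since $\sigma_{\rm ad}\le1/\varepsilon$, we need a lower bound on $\sigma_{\rm off}$. We use Riesz's rearrangement inequality [15, Theorem 3.7]: for sets $A,B,C$ of finite volume, the integral $\iint1_A(v)1_B(z)1_C(z+v)\,dz\,dv$ does not decrease when each set is replaced by the centered $\ell_2$ ball of equal volume.

**Lemma 5.1.** *Let $R$ have distribution function $(r/t)^d$ on $[0,t]$. For every norm, $\delta_{\rm off}(t,\varepsilon)\ge\mathbb E\,\delta_2(R,\varepsilon)$.*

*Proof.* Averaging over shifts and then over levels gives
$$1-\delta_{\rm off}(t,\varepsilon)\le\frac1{\operatorname{vol}(tK)}\int_0^\infty\!\!\iint1_{tK}(v)\,1\{f(z)>\lambda\}\,1\{e^\varepsilon f(z+v)>\lambda\}\,dz\,dv\,d\lambda.$$
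Up to null sets, all three sets are dilates of $K$. Riesz's inequality replaces $K$ by a ball of equal volume, which leaves the normalizing constant of $f$ unchanged. The resulting expression is $1-\mathbb E\,\delta_2(R,\varepsilon)$. ∎

**Theorem 5.2.** *For every norm, every $\varepsilon>0$, and $0<\delta\le1/2$,*
$$\sigma_{\rm off}\ge7^{-1/d}\sigma_2\ge(1-2/d)\,\sigma_2.$$

*Proof.* Let $t_0=1/\sigma_2$, $\psi(s)=-\ln(1-\delta_2(s,\varepsilon))$, and $\psi_0=\psi(t_0)=-\ln(1-\delta)$. By Lemma 2.4, $\psi$ is nonnegative and convex, with a subgradient $\kappa>0$ at $t_0$. Put $a=\psi_0/\kappa$. For $h\ge0$, wherever the argument is nonnegative,
$$\psi(t_0\pm h)\ge\psi_0\pm\kappa\min\{h,a\}.$$
On $[0,2\psi_0]$, the slope of $1-e^{-x}$ lies between $1/4$ and 1. Hence
$$\delta_2(t_0+h,\varepsilon)\ge\delta+\tfrac\kappa4\min\{h,a\},\qquad\delta_2(t_0-h,\varepsilon)\ge\delta-\kappa\min\{h,a\}.$$

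Take $t=7^{1/d}t_0$ in Lemma 5.1. Then $\mathbb P[R>t_0+h]\ge1-e/7$ for $h\le t_0/d$, and $\mathbb P[R<t_0-h]\le e^{-dh/t_0}/7$ for all $h\ge0$. Therefore
$$\begin{aligned}\delta_{\rm off}(t,\varepsilon)-\delta&\ge\frac\kappa4\int_0^a\mathbb P[R>t_0+h]\,dh-\kappa\int_0^a\mathbb P[R<t_0-h]\,dh\\&\ge\kappa\min\{a,t_0/d\}\Big(\frac{7-e}{28}-\frac17\Big)>0.\end{aligned}$$
So $\sigma_{\rm off}\ge1/t$. The second inequality uses $\ln7<2$. ∎

The rest of the section works in the following range.

**Assumption 5.3.** We have $\varepsilon=1$, $d\ge d_0$, and $\ln d\le k\le c_0d$, where $k=\ln(1/\delta)$. Here $c_0>0$ is a sufficiently small absolute constant and $d_0$ is a sufficiently large one.

The next estimate is proved in Appendix A.1.

**Lemma 5.4.** *Under Assumption 5.3, $\sigma_2\ge\sqrt{k/(32d)}$.*

### 5.2 Lower Bound

We add many creases to the $\ell_2$ norm. A fixed shift is nearly parallel to almost all of them. After seeing half of the noise, however, the analyst can guess which crease is nearby and shift across it.

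Let $m=\lfloor d/2\rfloor$, and let $z^{(1)}$ and $z^{(2)}$ be the first and second blocks of $m$ coordinates of $z$. Set
$$\Pi z=\tfrac{12}{13}z^{(1)}+\tfrac5{13}z^{(2)},\qquad\gamma=\sqrt{8.2k/d},\qquad M=\lceil\delta^{-4}\rceil,\qquad t_1=\tfrac18\sqrt{d/k}.$$
The rows of $\Pi$ are orthonormal, and $\gamma<1$. For $\eta\in(0,1]$ and unit vectors $a_1,\dots,a_M\in\mathbb R^m$, define
$$N(z)=\max\Big\{|z|,\ (1-\eta\gamma)|z|+\eta\max_j|\langle a_j,\Pi z\rangle|\Big\}.\tag{5}$$
This is a norm with $|z|\le N(z)\le(1+\eta)|z|$. Call index $j$ *active* at $z$ if $|\langle a_j,\Pi z\rangle|>\gamma|z|$. On the set $\Omega$ where no index is active, $N(z)=|z|$.

Let $\mu$ be the distribution with density $f_2\propto e^{-|z|}$. Under $\mu$, the radius $|z|\sim\mathrm{Gamma}(d,1)$ is independent of the uniform direction $\theta=z/|z|$. We repeatedly use the spherical cap bound [2, Lemma 2.2]: for a uniform unit vector $\omega\in\mathbb R^r$ and $x\ge0$,
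$$\mathbb P[\omega_1\ge x]\le e^{-rx^2/2}.\tag{6}$$
It gives $\mu(\Omega^c)\le2M\delta^{4.1}\le1/2$. Comparing normalizing constants,
$$f\le2f_2\ \text{ everywhere},\qquad f\ge f_2\ \text{ on }\Omega.\tag{7}$$

Let $J(z)$ be the first index maximizing $\langle a_j,z^{(1)}\rangle$. The analyst's guess succeeds on the event
$$E=\big\{z\in\Omega:\ \langle a_{J(z)},\Pi z\rangle\ge\gamma|z|-1,\ \ \langle a_{J(z)},z^{(2)}\rangle\ge0\big\}.$$
Appendix A.2 proves the following lemma by choosing the $a_j$ at random.

**Lemma 5.5.** *Under Assumption 5.3, there are $a_1,\dots,a_M$ such that:*

*(a) for each $x\in\mathbb R^m$ with $|x|\le t_1$, at most $\delta M/8$ indices satisfy $|\langle a_j,x\rangle|>1/2$;*

*(b) $\mu(E)\ge2\delta$.*

Fix such vectors. Part (a) gives offline privacy.

**Lemma 5.6.** *The norm (5) has $\sigma_{\rm off}\le8\sqrt{k/d}$.*

*Proof.* Fix $v$ with $N(v)\le t_1$, so that $|v|\le t_1$. Call $j$ *bad* if $|\langle a_j,\Pi v\rangle|>1/2$. We discard three events.

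1. The event $|z|<d/2$ has $\mu$-probability at most $(\sqrt e/2)^d\le\delta^2$, by a Chernoff bound.
2. The event $\langle\theta,v\rangle>1/4$ has probability at most $e^{-d/(32t_1^2)}=\delta^2$, by (6).
3. Suppose $|z|\ge d/2$ and some bad $j$ is active at $z+v$. Then $|\langle a_j,\Pi\theta\rangle|>\gamma-4t_1/d$. For a given $j$, (6) bounds the probability of this by $2\delta^{4.05}\le1/M$. By Lemma 5.5(a), the union over bad $j$ has probability at most $\delta/8$.

Outside these events,
$$|z+v|-|z|\le\langle\theta,v\rangle+\frac{t_1^2}{2|z|}\le\frac12.$$
If no index is active at $z+v$, the privacy loss is at most $1/2$. Otherwise, an index $j$ attaining the maximum in (5) at $z+v$ is not bad, and
$$N(z+v)-N(z)\le(1-\eta\gamma)(|z+v|-|z|)+\eta|\langle a_j,\Pi v\rangle|\le1.$$
By (7), the loss exceeds 1 with probability at most $2(2\delta^2+\delta/8)\le\delta$ under $f$. So $\delta_{\rm off}(t_1,1)\le\delta$. ∎

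Part (b) gives the attack.

**Lemma 5.7.** *The norm (5) has $\sigma_{\rm ad}\ge\eta/16$, even for an analyst that uses only two rounds.*

*Proof.* Let $u(z)$ equal $a_{J(z)}/2$ in the second block and zero elsewhere. It is causal, and $N(u)\le1$. Take $t=16/\eta$. On $E$ we have $N(z)=|z|$ and $|z+tu|\ge|z|$, so
$$N(z+tu)\ge(1-\eta\gamma)|z|+\eta\Big(\gamma|z|-1+\frac{5t}{26}\Big)\ge N(z)+2.$$
By (7) and Lemma 5.5(b), $H(u;t,1)\ge(1-e^{-1})\mu(E)>\delta$. ∎

### 5.3 Overall Bound

**Theorem 5.8.** *Under Assumption 5.3, every norm in every basis satisfies*
$$\frac{\sigma_{\rm ad}}{\sigma_{\rm off}}\le6\sqrt{\frac d{\ln(1/\delta)}}.$$
*For each $\eta\in(0,1]$, there is a norm with $|z|\le N(z)\le(1+\eta)|z|$ that, in the standard basis, satisfies*
$$\frac{\sigma_{\rm ad}}{\sigma_{\rm off}}\ge\frac\eta{128}\sqrt{\frac d{\ln(1/\delta)}}.$$

*Proof.* The upper bound combines $\sigma_{\rm ad}\le1$, Theorem 5.2, Lemma 5.4, and $7^{1/d}\sqrt{32}\le6$. The lower bound combines Lemmas 5.6 and 5.7. ∎

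## 6 Discussion

We close with the limits of these results.

**Smoothness.** Theorem 4.5 fails without differentiability, because $\ell_1$ has nothing to lose. For any norm, causal $u$, and event $A$, the function $p(s)=\int_Af(z+su(z))\,dz$ is Lipschitz and satisfies $|p'|\le\min\{p,1-p\}$ almost everywhere. As in the group privacy limit of Dong et al. [7], the standard Laplace quantile of $p(s)$ is then 1-Lipschitz. So $\delta_{\rm ad}$ never exceeds the profile of the scalar Laplace mechanism, which $\ell_1$ already attains offline. We have not classified the nonsmooth norms for which adaptivity is free.

**Parameters.** The basis in Theorem 4.5 may depend on the privacy parameters, and the theorem does not bound the size of the gap. Theorem 5.8 is asymptotic and needs $\delta\le1/d$. The price for constant $\delta$, and for particular norms in their natural bases, remains open.

**Scope.** Theorem 3.3 needs the total dimension in advance, and the scalar $W$ must stay secret. It allows each record to spend its own sensitivity budget at its own rate, as in individual accounting [8]. It does not give amplification by subsampling in each round.

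## A Appendix

### A.1 Omitted Proof From Upper Bound

*Proof of Lemma 5.4.* Set $x=\sqrt{k/(8d)}\le1/2$ and $t=2/x$. By convexity, $|z+te_1|-|z|\ge t\theta_1$, where $\theta=z/|z|$. Hence
$$\delta_2(t,1)\ge(1-e^{-1})\,\mathbb P[\theta_1\ge x].$$
Write $\theta=G/|G|$ for a standard Gaussian vector $G$. If $G_1\ge2x\sqrt d=\sqrt{k/2}$ and $\sum_{i>1}G_i^2\le3d$, then $\theta_1^2\ge4x^2/(4x^2+3)\ge x^2$.

These two events are independent. The second has probability at least $2/3$ by Markov's inequality. For the first, we use $\mathbb P[G_1\ge y]\ge e^{-y^2-1}/\sqrt{2\pi}$ for $y\ge0$. Together they give $\delta_2(t,1)\ge\sqrt\delta/17>\delta$. So $\sigma_2\ge x/2$. ∎

### A.2 Omitted Proof From Lower Bound

*Proof of Lemma 5.5.* Draw the $a_j$ independently and uniformly from the unit sphere in $\mathbb R^m$.

*Part (a).* By the Vapnik–Chervonenkis inequality ([3], in the form of [6, Theorem 12.5]), the empirical measure of every halfspace is within $s$ of its true measure, except with probability
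$$8(M+1)^{m+1}e^{-Ms^2/32}.$$
Take $s=\delta/20$. Since $(m+1)\ln(M+1)\le5k/\delta$ and $Ms^2\ge\delta^{-2}/400$, this probability is at most $\delta$.

For $|x|\le t_1$, the set $\{a:|\langle a,x\rangle|>1/2\}$ is a union of at most two halfspaces. By (6), its true measure is at most $2e^{-m/(8t_1^2)}\le\delta^2$. Its empirical measure is therefore at most $\delta^2+\delta/10\le\delta/8$. So (a) holds with probability at least $1-\delta$.

*Part (b).* Draw $z\sim\mu$ independently of the vectors. For each $j$, write $X_j=\langle a_j,\theta^{(1)}\rangle$ and $Y_j=\langle a_j,\theta^{(2)}\rangle$. Let $E_j$ be the event that all of the following hold:

1. $X_j\in[\gamma,\gamma+d^{-1/2}]$ and $\frac{12}{13}X_j+\frac5{13}Y_j\in[\gamma-\frac1{2d},\gamma]$;
2. $|\theta^{(1)}|^2\le0.505$ and $|\Pi\theta|^2\le0.505$;
3. for all $i\ne j$, $X_i<\gamma$ and $|\langle a_i,\Pi\theta\rangle|\le\gamma$;
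4. $|z|\le2d$.

Because $\gamma\sqrt d=\sqrt{8.2k}$ is large, condition 1 implies $0\le Y_j\le\gamma/5$ and $X_j^2+Y_j^2\le1.045\gamma^2$. Conditions 1 and 3 give $J(z)=j$ and $z\in\Omega$. Conditions 1 and 4 give $\langle a_j,\Pi z\rangle\ge\gamma|z|-1$. So the events $E_j$ are disjoint, and each implies $z\in E$.

Given $a_j$, the pair $(X_j,Y_j)$ is a two-dimensional marginal of the uniform direction $\theta$. Its density is
$$\frac{d-2}{2\pi}(1-x^2-y^2)^{(d-4)/2}.$$
The region in condition 1 has area $\frac{13}{10}d^{-3/2}$. Since $\gamma^2\le8.2c_0$ is small, the last factor of the density is at least $e^{-1.05d\gamma^2/2}=\delta^{4.305}$ on this region. Using $d^{-1/2}\ge\delta^{1/2}$, condition 1 has probability at least $\delta^{4.805}/5$.

Condition 2 concerns two projections of $\theta$ onto subspaces of dimension $m\le d/2$. It fails with probability $e^{-\Omega(d)}$ [4, Lemma 2.2], which is at most $\delta^6$ for small $c_0$.

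Given $\theta$ and $a_j$ satisfying conditions 1 and 2, bound (6) shows that condition 3 fails with probability at most
$$3Me^{-m\gamma^2/1.01}\le3M\delta^{4.05}\le\tfrac12.$$
Condition 4 is independent of the others and has probability at least $1/2$. Summing over $j$,
$$\mathbb E\,\mu(E)\ge\frac M4\Big(\frac{\delta^{4.805}}5-\delta^6\Big)>3\delta.$$
Choices of the vectors that violate (a) contribute at most $\delta$ to this expectation. Hence some choice satisfies both (a) and (b). ∎
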